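# How Many Frames Must Be Scored: Sharp Budgets for Adaptive and Fixed Scoring under a Gaussian-Process Relevance Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive keyframe selectors use a Gaussian-process (GP) model of relevance to decide which frames of a long video to score. We determine the asymptotically optimal budget for locating the most relevant moment when relevance is drawn from this model. For the radial basis function (RBF) kernel and a video spanning $T\to\infty$ length scales, success with probability $p\in(0,1)$ takes $(p+o(1))\,T/(2\sqrt{\log\log T})$ adaptive scores. Two rounds attain this budget, even with Gaussian score noise of fixed variance, and no sequential policy improves on it. The best fixed pool of noise-free scores needs $(p+o(1))\,T\sqrt{2\log\log T}/\pi$ scores. We prove corresponding results in every fixed dimension, where the adaptive threshold for success with probability tending to one is set by the optimal sphere-covering density. The adaptive result also holds for Matérn kernels of smoothness $\nu>1$. The main obstacle is that RBF sample paths are analytic, so exact scores can be extrapolated over any distance. We overcome it with a locality theorem for arbitrary designs: outside a set of small volume, the variance explained at distance at least $r$ from all observations is at most $r^{O(1)}e^{-r^2}$.

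## 1 Introduction

A keyframe selector can retain only the evidence that its scoring stage finds. FORTE (Huang et al., 2026a) therefore treats the number of frame–question evaluations as a budget. It scores a sparse grid, predicts the remaining scores with an RBF Gaussian process, and spends the rest of the budget in a few adaptive batches. Its final selection is provably optimal within the scored pool, but the construction of that pool is supported only by experiments.

This leaves three questions open, even when the GP model is correct. How small can the scoring budget be? How much does adaptivity save over the best fixed pool? Could a fully sequential policy with unlimited computation do much better than a few batches?

We answer these questions for the task of locating the most relevant moment, in the limit of long videos. A high peak of relevance slightly raises the scores over a wide neighborhood, so one score can screen that whole neighborhood. Covering the video by such neighborhoods and revisiting the promising ones gives a two-round policy.

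The hard part is to show that nothing does better. Under the RBF kernel, exact scores in any interval determine the whole relevance curve. A policy may cluster its queries, recover high-order derivatives, and predict far from every scored frame. The rapid decay of the kernel does not rule this out, because the inverse kernel matrix can be arbitrarily large. We prove that such extrapolation reaches a negligible volume per query.

The analysis holds on cubes of every fixed dimension. It therefore also determines the limiting Bayes-optimal probability of locating the maximizer in Bayesian optimization with the RBF kernel on large cubes.

Our contributions are the following.

- We determine the limiting optimal success probability of adaptive scoring for the RBF kernel and for Matérn kernels with $\nu>1$. It equals the largest fraction of space that equal balls of a given density can cover, and two rounds attain it (Theorem 1).
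- We prove a locality theorem for noise-free RBF prediction from arbitrary finite designs, with the optimal exponent and no separation assumption (Theorem 2).
- We determine the corresponding limit for fixed pools under the noise-free RBF model. This gives the adaptivity gap with its exact constant, $(2\sqrt2/\pi)\log\log T$ for videos (Theorem 3).

## 2 Related Work

### 2.1 Keyframe Selection

Guarantees for keyframe selection typically concern a pool that has already been scored. Examples include greedy submodular selection (Huang et al., 2026b) and FORTE's exact dynamic program. The latter is a fixed-link path problem with Monge weights, for which Chi and Lian (2026) give an $O(N\log N)$ algorithm on $N$ candidates. We study the cost of building the pool.

### 2.2 Search under Gaussian Priors

**Long domains.** The closest result is due to Hajek (1987). For a Gauss–Markov sequence of length $N$ with correlations $\rho^{|i-j|}$, he showed that about $pN\log(1/\rho)/\log\log N$ sequential observations are necessary and sufficient to locate the maximum with probability $p$. Theorem 1 establishes the corresponding law for smooth fields with continuous query locations in every dimension, where the Markov property of a sequence is unavailable. Screening followed by refinement is also standard in sparse detection (Haupt et al., 2011).

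**Bayesian optimization.** Much of the theory bounds regret as the budget grows on a fixed domain (Srinivas et al., 2010; Grünewälder et al., 2010; de Freitas et al., 2012). Wüthrich et al. (2021) bound regret on large domains. We determine the optimal probability of locating the maximizer, with the leading constant in the budget.

**Failure of locality.** Vazquez and Bect (2010) introduced the no-empty-ball property, under which posterior variance cannot vanish away from the design. Yarotsky (2013) showed that it fails for the RBF kernel. Theorem 2 bounds the volume on which predictions can be nonlocal.

**Borrowed tools.** We use the description of the RBF space by entire functions (Steinwart et al., 2006) and the contour integral of Weil (1935). The exponential weight in Appendix B follows the approach of Siegmund and Yakir (2000). The fixed-pool analysis uses a dimension count in the spirit of Landau (1967), and periodic nonuniform sampling, which goes back to Kohlenberg (1953).

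## 3 Method

### 3.1 Problem Formulation and Overview

Let $D=[0,T]^d$, $V=T^d$ and $L=\log\log V$. Videos correspond to $d=1$, with time measured in kernel length scales. Write $\kappa_d$ for the volume of the unit ball.

**Relevance model.** Relevance is a centered stationary Gaussian field $X$ on $\mathbb R^d$ with covariance $k$. We consider two choices:

- the RBF kernel $k(x)=e^{-|x|^2/2}$, which FORTE uses;
- a Matérn kernel with $\nu>1$, whose spectral density is proportional to $(\lambda^2+|\omega|^2)^{-\nu-d/2}$, normalized so that $k(x)=1-|x|^2/2+o(|x|^2)$.

Both are radially decreasing and have continuously differentiable sample paths. We write $k(r)$ for the value at radius $r$. The maximizer $t^\star$ of $X$ on $D$ is almost surely unique (Kim and Pollard, 1990, Lemma 2.6).

**Policies.** Scoring $s\in\mathbb R^d$ returns $X(s)$ plus independent $\mathcal N(0,\epsilon)$ noise, where $\epsilon\ge0$. A policy takes at most $B$ scores and then outputs $K\ge1$ points, which need not have been scored. It *succeeds* if one of them lies within distance $1$ of $t^\star$. Policies may be randomized and have unlimited computation.

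An *adaptive* policy may choose each location from all earlier scores. A *fixed-pool* policy chooses all locations in advance. Let $p_{\rm ad}(B)$ and $p_{\rm fix}(B)$ be the suprema of the success probability over these two classes. All limits are as $T\to\infty$ with $d$, $k$, $K$ and $\epsilon$ fixed.

### 3.2 Adaptive Relevance Scoring

**Detection radius.** The maximum of $X$ is about $\sqrt{2\log V}$, so it shifts a score at distance $r$ by about $\sqrt{2\log V}\,k(r)$. Accordingly, define $r_T$ and $B_{\rm ad}$ by

$$
k(r_T)^2=\frac1{\log V},\qquad B_{\rm ad}=\frac{V}{\kappa_d\,r_T^d}.
$$

For the RBF kernel, $r_T=\sqrt L$. For the Matérn kernel, $r_T\sim L/(2\lambda)$.

**Coverage curve.** Let $\gamma_R(a)$ be the largest fraction of $[0,R]^d$ that can be covered by at most $aR^d/\kappa_d$ unit balls, and put

$$
\Gamma_d(a)=\sup_{R>0}\gamma_R(a).
$$

Then $\Gamma_1(a)=\min\{a,1\}$. In general, $\Gamma_d(a)=1$ exactly when $a\ge\Theta_d$, where $\Theta_d$ is the optimal density of a covering of $\mathbb R^d$ by equal balls (Appendix C.1).

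**Two-round policy.** The first round scores the centers of a near-optimal arrangement of balls of radius slightly below $r_T$. A center is flagged if its score exceeds a threshold of about $L/2$. The second round scores a fine grid around each flagged center and returns the best point. It uses a vanishing share of the budget, and neither round computes a GP posterior.

**Theorem 1 (Optimal adaptive budget).** *Let $k$ be the RBF kernel or a Matérn kernel with $\nu>1$, and fix $\epsilon\ge0$. If $B/B_{\rm ad}\to a\in(0,\infty)$, then*

$$
p_{\rm ad}(B)\longrightarrow\Gamma_d(a).
$$

*The limit is attained by two-round policies that output one point.*

**Why extrapolation does not help.** For a finite set $S$, let

$$
v_S(t)=1-\operatorname{Var}\big(X(t)\mid X(s),\,s\in S\big)
$$

be the variance explained by exact scores on $S$. One score at distance $r$ explains $k(r)^2$. The next theorem shows that, at most points, the whole design explains little more.

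**Theorem 2 (Locality for arbitrary designs).** *Let $k$ be either kernel. For every $\eta>0$ there is $C=C(k,d,\eta)$ such that, for every finite $S\subset\mathbb R^d$ and every $r\ge2$,*

$$
\operatorname{vol}\big\{t:\ \operatorname{dist}(t,S)\ge r,\ \ v_S(t)>r^Ck(r)^2\big\}\le\eta\,|S|\,r^d .
$$

For the Matérn kernel the exceptional set can be taken empty. For the RBF kernel it cannot, since $v_S(t)\to1$ at every $t$ as $S$ becomes dense in a fixed ball.

### 3.3 Fixed-Pool Scoring

A fixed pool has no second round in which to compare the highest peaks. Their heights differ by order $(\log V)^{-1/2}$, so the pool must reconstruct $X$ to about that accuracy. For the RBF kernel this means resolving all frequencies up to $\sqrt{2L}$. The corresponding number of samples is

$$
B_{\rm fix}=\frac{\kappa_d\,(2L)^{d/2}}{(2\pi)^d}\,V .
$$

**Theorem 3 (Optimal fixed-pool budget).** *Let $k$ be the RBF kernel.*

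*(a) If $\epsilon=0$ and $B/B_{\rm fix}\to a\in(0,\infty)$, then $p_{\rm fix}(B)\to\min\{a,1\}$. For $d=1$, the limit is attained by an equally spaced pool on an interval, followed by maximization of the posterior mean over a fine grid.*

*(b) If $\epsilon>0$ is fixed and $B=o(V\log V/L^2)$, then $p_{\rm fix}(B)\to0$.*

### 3.4 Global Keyframe Optimization

The two-round pool also supports the selection of several frames. For $d=1$, apply FORTE's objective to the scores $X$:

$$
F(\mathcal S)=\sum_{s\in\mathcal S}X(s)+\beta\sum_{i=0}^{K}\log\Big(1+\frac{g_i(\mathcal S)}{\tau}\Big),\qquad \tau=\frac T{K+1}.
$$

Here $|\mathcal S|=K$, and the $g_i$ are the gaps into which $\mathcal S$ divides $[0,T]$.

**Corollary 4 (Optimization over the whole video).** *Let $d=1$ and $\epsilon=0$, let $k$ be either kernel, and fix $K$, $\beta\ge0$ and $a>1$. There is a two-round policy with at most $aB_{\rm ad}$ scores such that, with probability tending to one, the maximum of $F$ over its pool is within $O(1/\log T)$ of the supremum of $F$ over all $K$-subsets of $[0,T]$.*

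## 4 Comparison of Scoring Budgets

Table 1 collects the thresholds for success with probability tending to one.

**Table 1: Asymptotic scoring budgets under the RBF model.**

| Policy | Score noise | Video ($d=1$) | Dimension $d$ |
|---|---|---|---|
| Adaptive, two or more rounds | fixed $\epsilon\ge0$ | $T/(2\sqrt L)$ | $\Theta_dV/(\kappa_dL^{d/2})$ |
| Fixed pool | $\epsilon=0$ | $T\sqrt{2L}/\pi$ | $\kappa_d(2L)^{d/2}V/(2\pi)^d$ |
| Fixed pool (lower bound) | fixed $\epsilon>0$ | $\Omega(T\log T/L^2)$ | $\Omega(V\log V/L^2)$ |

**Value of adaptivity.** As videos lengthen, the required number of scores per unit time tends to zero for adaptive policies and to infinity for fixed pools. Without noise, the ratio of the two thresholds is

$$
\frac{\kappa_d^2}{\Theta_d}\Big(\frac{\log\log V}{\sqrt2\,\pi}\Big)^d .
$$

**Geometry of the first round.** For videos, equal spacing is asymptotically optimal. In the plane, $\Theta_2=2\pi/\sqrt{27}$ (Kershner, 1939), so a hexagonal first round attains the threshold.

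**Scope.** These are asymptotic statements under a stationary Gaussian prior, and the iterated logarithm grows slowly. They do not predict question-answering accuracy. Our lower bound applies to FORTE's acquisition rule under this prior, but we do not claim that the rule attains it.

## 5 Conclusion

Under the RBF relevance model on a large domain, adaptive scoring reduces to covering space by balls, while noise-free fixed-pool scoring reduces to sampling a ball of frequencies. Both reductions are exact to leading order. One round of feedback gives the full leading-order benefit of adaptivity, and analytic extrapolation adds nothing to it.

---

# Appendix

The proofs are arranged in four parts.

1. Appendix A proves the locality theorem.
2. Appendix B shows that an unexplored region keeps its share of the probability of containing the maximum.
3. Appendix C proves Theorem 1 and Corollary 4.
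4. Appendix D proves Theorem 3.

Throughout, $\mathcal H$ is the reproducing kernel Hilbert space of $k$, complexified when convenient. Put $k_t=k(\cdot-t)$, and let $P$ project onto the span of $\{k_s:s\in S\}$. Then

$$
v_S(t)=\|Pk_t\|_{\mathcal H}^2=\min\{\|\phi\|_{\mathcal H}^2:\ \phi=k_t\text{ on }S\}. \tag{1}
$$

Positive constants $c,C$ may change from line to line.

## A Locality of Relevance Prediction

Constants in this appendix depend only on $k$, $d$ and $\eta$. We may assume that $r$ is large, because $v_S\le1$ and we can increase $C$.

### A.1 The Matérn Kernel

Here $\mathcal H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm (Wendland, 2005, Chapter 10). At infinity $k(r)\asymp r^{\nu-1/2}e^{-\lambda r}$, and every derivative of $k$ is $O(r^Ce^{-\lambda r})$.

Suppose $\operatorname{dist}(t,S)\ge r$. Take a smooth cutoff $\chi$ that equals $0$ within distance $r-1$ of $t$ and $1$ at distance at least $r$, with derivatives bounded independently of $r$. Then $\chi k_t=k_t$ on $S$. Bounding the $\mathcal H$-norm by an integer-order Sobolev norm, (1) gives $v_S(t)\le\|\chi k_t\|_{\mathcal H}^2\le r^Ck(r)^2$.

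The rest of this appendix treats the RBF kernel.

### A.2 The Exceptional Set

For $\theta>0$, let $\mathcal F_\theta$ be the space of entire functions on $\mathbb C^d$ with finite norm

$$
\|f\|_\theta^2=(\theta/\pi)^d\int_{\mathbb C^d}|f(z)|^2e^{-\theta|z|^2}\,dz .
$$

The monomials $\theta^{|\alpha|/2}z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. Multiplication by $e^{-\theta|x|^2/2}$ maps $\mathcal F_\theta$ isometrically onto the space of the kernel $k^\theta$, as one sees by comparing reproducing kernels. Let $e_\alpha$ be the images of the basis elements.

Set

$$
\theta=\frac1{16d},\qquad m=\lceil6r^2\rceil .
$$

In the space of the wider kernel $k^\theta$, let $P_\theta$ project onto the span of the kernel functions centered on $S$. Define

$$
\mathfrak m(t)=\sum_{|\alpha|\le m}\|P_\theta\,e_\alpha(\cdot-t)\|^2 .
$$

This measures how many local degrees of freedom the design determines near $t$.

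**Lemma 5 (Total local information).** $\displaystyle\int_{\mathbb R^d}\mathfrak m(t)\,dt\le C|S|r^d$.

*Proof.* Rescaling changes the integral by a constant factor, so take $\theta=1$. Let $\gamma$ be the standard Gaussian density. The map $g\mapsto\int g(\omega)e^{i\omega\cdot x}\gamma(\omega)\,d\omega$ is unitary from $L^2(\gamma)$ onto $\mathcal H$. It sends the normalized Hermite polynomial $h_\alpha$ to $i^{|\alpha|}e_\alpha$, and it turns modulation into translation. If $\phi$ is the image of $g$, Plancherel's theorem gives

$$
\sum_{|\alpha|\le m}\int|\langle\phi,e_\alpha(\cdot-t)\rangle|^2dt
=(2\pi)^d\int|g|^2\gamma\sum_{|\alpha|\le m}h_\alpha^2\gamma\;d\omega . \tag{2}
$$

In one dimension, $\psi_j=h_j\sqrt\gamma$ satisfies $-\psi_j''+\omega^2\psi_j/4=(j+\frac12)\psi_j$. Every real combination $\psi$ of $\psi_0,\dots,\psi_m$ therefore obeys

$$
\|\psi\|_\infty^2\le\|\psi\|_2\|\psi'\|_2\le\sqrt{m+1}\,\|\psi\|_2^2 .
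$$

Thus $\sum_{j\le m}\psi_j^2\le\sqrt{m+1}$ pointwise. Taking products over coordinates, (2) is at most $(2\pi)^d(m+1)^{d/2}\|\phi\|^2$. Sum this over an orthonormal basis of the range of $P_\theta$. ∎

Let $n(t)$ count the points $s\in S$ with $\|s-t\|_\infty\le2r$. Its integral is $(4r)^d|S|$. By Markov's inequality, there is an integer $N=N(d,\eta)$ such that

$$
\mathfrak m(t)+n(t)\le N \tag{3}
$$

outside a set of volume at most $\eta|S|r^d$.

Fix $t$ satisfying (3) and $\operatorname{dist}(t,S)\ge r$, and translate it to the origin. By (1), it suffices to construct an entire function $\Psi$ with

$$
\Psi|_S=0,\qquad\|\Psi-1\|_1^2\le r^Ce^{-r^2}, \tag{4}
$$

where $\|\cdot\|_1$ is the norm of $\mathcal F_1$. Indeed, $(1-\Psi)k$ then agrees with $k$ on $S$.

### A.3 Nearly Univariate Equations for the Design

Work in $\mathcal F_\theta$, and let $\Pi$ project onto the polynomials of degree at most $m$. On this polynomial space, the positive operator $\Pi P_\theta\Pi$ has trace $\mathfrak m(0)\le N$. Let $W$ be the sum of its eigenspaces with eigenvalue at most $1/2$. Then $W$ has codimension at most $2N$.

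For $q\in W$, put

$$
f=(I-P_\theta)\big((I-\Pi P_\theta\Pi)|_W\big)^{-1}q .
$$

This function vanishes on $S$, and it satisfies $\Pi f=q$ and $\|f\|_\theta\le2\|q\|_\theta$.

For each coordinate $i$, the span of $z_i,z_i^2,\dots,z_i^{2N+1}$ contains a nonzero element $q_i(z_i)$ of $W$. Choose $\rho_i\in[r,2r]$ at distance at least $r/(8N+8)$ from the modulus of every root of $q_i$. Rescale $q_i$ so that $q_i=p_iQ_i$, where

$$
p_i(z)=\prod_{|a|<\rho_i}\frac{z-a}{r},\qquad Q_i(z)=\prod_{|a|>\rho_i}\Big(1-\frac za\Big).
$$

The products run over the roots of $q_i$ with multiplicity. Since $q_i(0)=0$, we have $\deg p_i\ge1$. The coefficients of $q_i$ are bounded by $C$, and $|q_i|\ge c$ on the circle of radius $\rho_i$.

We obtain entire functions

$$
f_i(z)=q_i(z_i)+g_i(z),\qquad f_i|_S=0,
$$

where $\|g_i\|_\theta\le C$ and $g_i$ has only terms of degree above $m$. By Cauchy–Schwarz,

$$
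|g_i(z)|^2\le C\sum_{j>m}\frac{(\theta|z|^2)^j}{j!}\le C\,2^{-m}e^{2\theta|z|^2}.
$$

Cauchy's estimate on discs of radius one then yields

$$
|g_i(z)|+|\nabla g_i(z)|\le C\,2^{-m/2}e^{2\theta|z|^2}. \tag{5}
$$

Let $\Delta$ be the polydisc $\{|\zeta_i|\le\rho_i\text{ for all }i\}$. On $\Delta$ we have $2\theta|\zeta|^2\le r^2/2$. Put

$$
\varrho=2^{-m/2}e^{r^2/2}\le e^{-3r^2/2}.
$$

Then $|g_i|\le C\varrho$ on $\Delta$. For large $r$ it follows that

$$
|f_i(\zeta)|\ge c\quad\text{whenever }\zeta\in\Delta\text{ and }|\zeta_i|=\rho_i . \tag{6}
$$

### A.4 Vanishing at All Distant Observations

Define the matrix $H(z,\zeta)$ by

$$
H_{ij}(z,\zeta)=\int_0^1\partial_jf_i\big(\zeta+x(z-\zeta)\big)\,dx .
$$

For $f=(f_1,\dots,f_d)$, it satisfies $f(z)-f(\zeta)=H(z,\zeta)(z-\zeta)$. Let $Q(z)=\prod_iQ_i(z_i)$, and define the entire function

$$
\Phi(z)=\frac1{(2\pi i)^d}\oint_{|\zeta_1|=\rho_1}\!\!\cdots\oint_{|\zeta_d|=\rho_d}
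\frac{Q(\zeta)\det H(z,\zeta)}{f_1(\zeta)\cdots f_d(\zeta)}\,d\zeta .
$$

**The function $\Phi$ vanishes at each $s\in S$ with $\|s\|_\infty>2r$.** Choose $j$ with $|s_j|>2r$. Since $f(s)=0$, we have $f(\zeta)=H(s,\zeta)(\zeta-s)$. Multiplying by the adjugate gives

$$
\det H(s,\zeta)=\sum_{i}\frac{(\operatorname{adj}H(s,\zeta))_{ji}}{\zeta_j-s_j}\,f_i(\zeta).
$$

The denominator has no zero on $\Delta$. The integrand is therefore a sum of terms $u_i(\zeta)/\prod_{l\ne i}f_l(\zeta)$, with $u_i$ holomorphic near $\Delta$. Fix each $\zeta_l$, $l\ne i$, on its circle. By (6), the $i$-th term is holomorphic in $\zeta_i$ on the closed disc, so its integral is zero.

**The function $\Phi$ is close to $Q$.** If all $g_i$ are replaced by zero, $H$ becomes a diagonal matrix $H^0$ and the integral factors. Its $i$-th factor is

$$
\frac1{2\pi i}\oint_{|\zeta|=\rho_i}\frac{q_i(z_i)-q_i(\zeta)}{(z_i-\zeta)\,p_i(\zeta)}\,d\zeta=Q_i(z_i).
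$$

To verify this polynomial identity, take $|z_i|>\rho_i$. The part containing $q_i(\zeta)$ is holomorphic inside the circle. The other part contributes $q_i(z_i)/p_i(z_i)$, because $\deg p_i\ge1$ leaves no residue at infinity.

Now compare the two integrals. On the contour, the entries of $H^0$ are at most $r^C(1+|z|)^C$. By (5), those of $H-H^0$ are at most $C\varrho e^{2\theta|z|^2}$. Also $|Q|\le C$ there, and the reciprocals of $\prod_i f_i$ and $\prod_i q_i$ are bounded and differ by at most $C\varrho$. Expanding the determinant and using $2\theta d=1/8$, we get

$$
|\Phi(z)-Q(z)|\le r^C\varrho\,(1+|z|)^Ce^{|z|^2/8}. \tag{7}
$$

### A.5 Completing the Construction

At most $N$ points of $S$ remain, and each has $|s|\ge r$. They are zeros of

$$
\Lambda(z)=\prod_{s\in S,\ \|s\|_\infty\le2r}\Big(1-\frac{s\cdot z}{|s|^2}\Big).
$$

The polynomial $\Lambda Q$ is a product of $n\le C$ factors $1-a\cdot z$ with $|a|\le1/r$. Hence the degree-$j$ homogeneous part of the Taylor series of $1/(\Lambda Q)$ is at most $(j+1)^n(|z|/r)^j$ in modulus. Let $Y$ be the sum of the parts with $j<r^2$, and set

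$$
\Psi=\Lambda\,\Phi\,Y .
$$

This function vanishes on all of $S$, and

$$
\Psi-1=(\Lambda QY-1)+\Lambda Y(\Phi-Q).
$$

The first summand has only degrees $j\in[r^2,r^2+n]$, and its degree-$j$ part is at most $r^C(|z|/r)^j$. Since $\pi^{-d}\int|z|^{2j}e^{-|z|^2}dz=(j+d-1)!/(d-1)!$, Stirling's formula gives

$$
\|\Lambda QY-1\|_1^2\le r^C\sum_{r^2\le j\le r^2+n}\frac{j!}{r^{2j}}\le r^Ce^{-r^2}.
$$

For the second summand, the inequality $\log x\le1+x^2/8$ gives

$$
|Y(z)|\le r^C\max\{1,|z|/r\}^{r^2}\le r^Ce^{r^2+|z|^2/8}.
$$

Together with (7), this yields

$$
|\Lambda Y(\Phi-Q)|\le r^Ce^{-r^2/2}(1+|z|)^Ce^{|z|^2/4}.
$$

Its squared norm in $\mathcal F_1$ is thus also at most $r^Ce^{-r^2}$. This proves (4) and Theorem 2. ∎

## B Locating the Maximum in an Unexplored Region

### B.1 Standard Facts

Let $b=b_T\sim\sqrt{2\log V}$ be the large solution of

$$
V(2\pi)^{-(d+1)/2}\,b^{d-1}e^{-b^2/2}=1 . \tag{8}
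$$

Put $M=\max_DX$ and $G=b(M-b)$. We use the classical Gumbel limit (Piterbarg, 1996, Section 14): for a continuous centered stationary Gaussian field with $k(x)=1-|x|^2/2+o(|x|^2)$, with $k(x)<1$ for $x\ne0$, and with $k(x)\log|x|\to0$ at infinity,

$$
\Pr(G\le x)\longrightarrow\exp(-e^{-x}). \tag{9}
$$

Equivalently, $e^{-G}$ converges in law to an exponential variable of mean one.

The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) gives Gaussian tails for the suprema of $X$ and its first derivatives on a unit cube. A union bound shows that, with probability tending to one,

$$
\sup_D|\nabla X|\le Cb . \tag{10}
$$

In the same way, the supremum of $|X|$ on a given ball of radius $b$ is $o_P(b)$.

Let $\mathcal G\subset D$ be a regular grid with spacing between $b^{-3}/2$ and $b^{-3}$. The Gaussian tail bound and (8) give

$$
\sum_{t\in\mathcal G}\Pr\big(X(t)\ge b-x/b\big)\le b^Ce^{x}\qquad(0\le x\le b^2). \tag{11}
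$$

Finally, every $\phi\in\mathcal H$ satisfies

$$
\|\phi\|_\infty+\|\nabla\phi\|_\infty+\|\phi\|_{L^2}\le C\|\phi\|_{\mathcal H}. \tag{12}
$$

The first two bounds follow from the reproducing property. The third holds because the spectral density is bounded.

### B.2 The Share of an Unexplored Region

Spread one unit of mass around the maximizer by setting

$$
w(t,X)=\frac{\mathbf 1\{|t-t^\star|\le1\}\,e^{b(X(t)-M)}}{\int_{|s-t^\star|\le1}e^{b(X(s)-M)}\,ds}.
$$

For $A\ge1$, let $w_A(t,X)=w(t,X)$ if the following conditions hold, and let it be zero otherwise:

1. $w(t,X)\le b^d$;
2. $|X(t)-b|\le A/b$;
3. (*gap condition*) $X(s)\le M-1/(Ab)$ for all $s\in D$ with $|s-t^\star|>1$.

For another function in place of $X$, these weights use that function's own maximum and maximizer on $D$.

**Lemma 6 (Share of an unexplored region).** *Let $\delta=b^{-2}/\log b$. For every $\eta>0$ there is $A$ such that the following holds for all large $T$. Run any deterministic noise-free policy with a finite budget, and let $S$ be its scored set. Let $U\subseteq\{t\in D:v_S(t)\le\delta\}$ be measurably determined by the scores, with $\operatorname{vol}U\ge qV$ always. Then*

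$$
\mathbb E\int_Uw_A(t,X)\,dt\ge q-\eta .
$$

*In particular, with probability at least $q-\eta$, the gap condition holds and $\operatorname{dist}(t^\star,U)\le1$.*

Taking the policy that scores nothing, the lemma applies to every deterministic measurable $U\subseteq D$.

*Proof.* The last assertion follows from $\int w_A\,dt\le1$. For the main assertion we resample the field at one unexplored point. All estimates are uniform over policies.

**Resampling.** Given the scores, $X$ is Gaussian with some mean $\mu$ and covariance $c(s,t)=c_t(s)$, where $c_t=(I-P)k_t$. This holds for adaptive designs by induction on the queries. Put $\sigma^2=1-v_S$ and

$$
X^{t,y}=X+\frac{y-X(t)}{\sigma^2(t)}\,c_t .
$$

Let $\pi_t$ be the density of $\mathcal N(\mu(t),\sigma^2(t))$. Given the scores, if $y$ is drawn independently from $\pi_t$, then $X^{t,y}$ has the same law as $X$. In particular, its maximizer is unique for almost every $y$. Let $u$ be uniform on $D$ and independent of $X$. Then

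$$
\mathbb E\int_Uw_A(t,X)\,dt=\mathbb E\Big[\mathbf 1\{u\in U\}\;V\!\int\pi_u(y)\,w_A(u,X^{u,y})\,dy\Big]. \tag{13}
$$

Fix $A$ and write $y=b+z/b$ with $|z|\le A$. The estimates below are on the event $u\in U$ and are uniform in $z$.

**The posterior density.** For fixed $t$, let $\mu_j$ and $v_j$ be the posterior mean and explained variance after $j$ scores. The number $v_j$ is known before the $j$-th score is seen, and $\mu_j-\mu_{j-1}$ is conditionally $\mathcal N(0,v_j-v_{j-1})$. Therefore

$$
\sum_j\mathbf 1\{v_j\le\delta\}(\mu_j-\mu_{j-1})
$$

has second moment at most $\delta$. It equals $\mu(t)$ when $v_S(t)\le\delta$. Since $b^2\delta\to0$, we get $b\mu(u)=o_P(1)$. Hence

$$
\pi_u(y)=(2\pi)^{-1/2}e^{-b^2/2-z}\,(1+o_P(1)). \tag{14}
$$

**The field away from $u$.** We claim that, outside an event of vanishing probability,

$$
X^{u,y}(s)\le M+O(b^{-2})\quad\text{for all }s\in D\text{ with }|s-u|>3. \tag{15}
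$$

The coefficient of $c_u$ in $X^{u,y}$ is $b+O_P(1)$, and $|c_u(s)|\le k(s-u)+\sqrt\delta$. For $3<|s-u|\le b$, the resampled value is thus at most $(k(3)+o_P(1))b$, which is below $M$.

For $|s-u|>b$, resampling changes the value by $o(1)$. So only points with $X(s)\ge b-1$ can violate (15). By (10), each such point lies within $O(b^{-3})$ of

$$
\mathcal G'=\{s'\in\mathcal G:X(s')\ge b-2\}.
$$

By (11), $\mathbb E|\mathcal G'|\le e^{O(b)}$. Each $c_{s'}$ has $\mathcal H$-norm at most one. Conditioning on $X$ and using the $L^2$ bound in (12), we obtain

$$
\Pr\big(\exists s'\in\mathcal G':|c(s',u)|>b^{-3}\big)\le Cb^6\,\mathbb E|\mathcal G'|/V\longrightarrow0 .
$$

The function $c_u$ is $C$-Lipschitz by (12). Thus $|c_u(s)|=O(b^{-3})$ at all the remaining points, which proves (15).

**The field near $u$.** For $|x|\le3$, write $X^{u,y}(u+x)=yk(x)+\xi(x)$, where

$$
\xi(x)=X(u+x)-X(u)k(x)+(y-X(u))\Big(\frac{c_u(u+x)}{\sigma^2(u)}-k(x)\Big).
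$$

The last term has $\mathcal H$-norm $O_P(b\sqrt\delta)=o_P(1)$, so it tends to zero in $C^1$. The sum of the first two terms has a law in $C^1$ that does not depend on $T$. Also $\xi(0)=0$. With $g=\nabla X(u)$, it follows that

$$
b\big(X^{u,y}(u+x/b)-y\big)=g\cdot x-|x|^2/2+o_P(1),
$$

uniformly for bounded $x$. For all $|x|\le3b$, the left side is at most $O_P(1)|x|-c|x|^2$.

Consequently, the maximum over the ball of radius $3$ around $u$ is $y+(|g|^2/2+o_P(1))/b$, and it is attained within $O_P(1/b)$ of $u$. This ball lies in $D$ with probability tending to one.

Suppose that $z+|g|^2/2\ge G+2/A$. By (15), the local maximum is then the global maximum of $X^{u,y}$ on $D$, and the gap condition holds, outside an event of vanishing probability. Dominated convergence in the denominator of $w$ gives

$$
w_A(u,X^{u,y})=b^d(2\pi)^{-d/2}e^{-|g|^2/2}(1+o_P(1)). \tag{16}
$$

The same formula verifies condition 1 in the definition of $w_A$, and condition 2 holds because $|z|\le A$.

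**Integration.** Substitute (14) and (16) into (13), with $dy=dz/b$. The constants cancel by (8). Thus (13) is at least $\mathbb E[\mathbf 1\{u\in U\}I_A]-o(1)$, where

$$
I_A=\int_{-A}^{A}\mathbf 1\{z+|g|^2/2\ge G+2/A\}\,e^{-z-|g|^2/2}\,dz .
$$

Here we used that $I_A\le e^A$ and that the integrand in (13) is nonnegative.

As $A\to\infty$, $I_A$ tends to $e^{-G}$ uniformly for $(G,g)$ in compact sets. The pair $(G,g)$ is tight. Choose $J$ with $e^{-J}<\eta/3$, and put $Z=\min\{e^{-G},J\}$. We can then choose $A$ so that $\mathbb E(Z-I_A)_+\le\eta/3$ for all large $T$.

Finally, $u$ is independent of $X$, and $U$ and $Z$ are functions of $X$. By (9),

$$
\mathbb E[\mathbf 1\{u\in U\}Z]\ge q\,\mathbb EZ=q(1-e^{-J})-o(1).
$$

These bounds prove the lemma. ∎

## C Guarantees for Adaptive Scoring

### C.1 The Coverage Curve

Tiling a large cube by copies of a smaller one gives $\liminf_{R'\to\infty}\gamma_{R'}(a)\ge\gamma_R(a)$ for every $R$. Hence $\gamma_R(a)\to\Gamma_d(a)$ as $R\to\infty$. Keeping a random fraction $x$ of the balls gives $x\Gamma_d(a)\le\Gamma_d(xa)\le\Gamma_d(a)$ for $0<x<1$. So $\Gamma_d$ is continuous on $(0,\infty)$.

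The covering density $\Theta_d$ is the infimum of $n\kappa_d/R^d$ over coverings of cubes $[0,R]^d$ by $n$ unit balls. By continuity, $\Gamma_d(a)=1$ for $a\ge\Theta_d$.

Conversely, suppose $\Gamma_d(a)=1$. Take an arrangement in a large cube that leaves a fraction at most $\eta'$ uncovered, and enlarge its radii to $1+\eta$, where $\eta<1/2$. Choose a maximal $1$-separated set among the points still uncovered. The $\eta$-balls around these points are disjoint and miss the original balls. There are therefore at most $C\eta'\eta^{-d}R^d$ such points. Adding them as centers covers the cube, so

$$
\Theta_d\le(1+\eta)^d(a+C\eta'\eta^{-d}).
$$

Letting $\eta'\to0$ and then $\eta\to0$ gives $a\ge\Theta_d$.

### C.2 No Policy Exceeds the Coverage Curve

For either kernel and fixed $0<\eta<1/2$, the definition of $r_T$ implies that, for large $T$,

$$
k\big((1-\eta)r_T+2\big)\ge b^{-1+\eta/2},\qquad k\big((1+\eta)r_T\big)^2\le b^{-2-\eta}. \tag{17}
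$$

Also $r_T=O(\log b)$.

A noise-free policy can simulate noise, and we can condition on all internal randomness. It therefore suffices to consider deterministic noise-free policies. Let the policy also score its $K$ outputs, so that $|S|\le B+K$. Put $r=(1+\eta)r_T$ and

$$
U=\{t\in D:\operatorname{dist}(t,S)\ge r,\ v_S(t)\le\delta\}.
$$

For large $T$, the $r$-balls around $S$ cover at most a fraction $\Gamma_d(a(1+2\eta)^d)$ of $D$. By (17), $r^Ck(r)^2\le\delta$. Theorem 2 then gives, for every possible $S$,

$$
\frac{\operatorname{vol}U}{V}\ge q:=1-\Gamma_d\big(a(1+2\eta)^d\big)-\frac{\eta a(1+2\eta)^d}{\kappa_d}.
$$

By Lemma 6, $\operatorname{dist}(t^\star,U)\le1$ with probability at least $q-\eta$. On this event every output is at distance at least $r-1>1$ from $t^\star$, so the policy fails. Letting $\eta\to0$ gives $\limsup p_{\rm ad}(B)\le\Gamma_d(a)$.

### C.3 Two Rounds Attain the Curve

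Put $r=(1-\eta)r_T$ and $b_0=b-(\log b)^2/b$. By Appendix C.1, we can choose at most $(1-\eta)aB_{\rm ad}$ centers whose $r$-balls cover a set $U\subseteq D$ of relative volume $\Gamma_d(a(1-\eta)^{d+1})-o(1)$. The policy is as follows.

1. Score each center, and flag it if its score is at least $\log b$.
2. Score each point of $\mathcal G$ within distance $r+2$ of a flagged center. If $\epsilon>0$, average $\lceil b^6\rceil$ scores at each point. Output the point with the largest result.

If the second round would exceed the budget or is empty, output an arbitrary point.

**Cost.** A center is flagged with probability at most $\exp(-(\log b)^2/(2+2\epsilon))$, and each flag costs $b^{O(1)}$ scores. The second round thus has expected cost $o(B_{\rm ad})$. It fits within the budget with probability tending to one.

**No high covered point is missed.** For each $t\in\mathcal G$ within distance $r+2$ of a center, fix one such center. Given $X(t)=y\ge b_0$, that center's score is Gaussian with variance at most $1+\epsilon$. By (17), its mean is at least $b^{\eta/2}/2$. It is therefore left unflagged with probability at most $e^{-cb^\eta}$. By (11), the probability of missing any such $t$ with $X(t)\ge b_0$ is at most

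$$
b^Ce^{(\log b)^2}e^{-cb^\eta}\longrightarrow0 . \tag{18}
$$

**Success.** Apply Lemma 6 to the deterministic set $U$. With probability at least $\Gamma_d(a(1-\eta)^{d+1})-\eta-o(1)$, the gap condition holds and $\operatorname{dist}(t^\star,U)\le1$. The remaining statements hold outside events of vanishing probability.

The grid point nearest to $t^\star$ is within distance $r+2$ of a center. By (9) and (10), it has relevance $M-O(b^{-2})\ge b_0$. By (18), it is scored. A union bound over $\mathcal G$ shows that all averaged errors are $O(b^{-2})$. The output therefore has relevance $M-O(b^{-2})$, and the gap condition places it within distance $1$ of $t^\star$.

Letting $\eta\to0$ sufficiently slowly completes the proof of Theorem 1. ∎

### C.4 Proof of Corollary 4

Since $d=1$ and $a>1$, we can choose $\eta$ so small that equally spaced centers in Appendix C.3 cover all of $[0,T]$. By (18), with probability tending to one the pool contains every $t\in\mathcal G$ with $X(t)\ge b_0$.

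The coverage term of $F$ is largest at the points $iT/(K+1)$, by Jensen's inequality (Huang et al., 2026a, Theorem 1). Around each of these points take a window of length $T/b$, and choose the maximizer of $X$ in it. This loses $O(1/b)$ in coverage. By (9) applied to the windows, each chosen point has relevance $b-O_P(\log b/b)$.

Let $\mathcal S$ be a $K$-set within $b^{-2}$ of the supremum of $F$. Compare it with the set just constructed, and use $M=b+O_P(1/b)$. It follows that every member of $\mathcal S$ has relevance at least $b-O_P(\log b/b)$.

Move the members of $\mathcal S$ to distinct points of $\mathcal G$ at distance $O(b^{-3})$. By (10), with probability tending to one these points have relevance at least $b_0$, so they belong to the pool. The move changes $F$ by $O(b^{-2})=O(1/\log T)$. ∎

## D Guarantees for Fixed Pools

Here $k$ is the RBF kernel. By conditioning on internal randomness, we may take the policy and its design $S$ to be deterministic. Let $\mu$ and $\sigma^2$ be the posterior mean and variance, accounting for any noise. The residual $Z=X-\mu$ is independent of the scores, and

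$$
Z(t)\mid X(t)=y\ \sim\ \mathcal N\big(\sigma^2(t)y,\ \sigma^2(t)(1-\sigma^2(t))\big). \tag{19}
$$

### D.1 Success Requires Accurate Reconstruction

Put $\delta_1=(\log b)^2/b^2$ and $E=\{t\in D:\sigma^2(t)\le\delta_1\}$.

**Lemma 7 (Resolved volume).** *Uniformly over deterministic fixed-pool policies, the success probability is at most $\operatorname{vol}E/V+o(1)$.*

*Proof.* Let $U=D\setminus E$, and let $O$ be the union of the closed balls of radius $2$ around the outputs. Since $U$ is deterministic, Lemma 6 gives $\mathbb E\int_Uw_A\,dt\ge1-\operatorname{vol}E/V-\eta$.

By conditions 1 and 2 in the definition of $w_A$, and by independence of the residual from the outputs,

$$
\begin{aligned}
\mathbb E\int_{U\cap O}w_A\,dt\le{}&b^d\int_U\Pr\big(|X(t)-b|\le A/b,\ Z(t)\le b\sigma^2(t)/2\big)\,dt\\
&+b^d\int_U\Pr(t\in O)\,\Pr\big(Z(t)>b\sigma^2(t)/2\big)\,dt .
\end{aligned}
$$

On $U$ we have $b^2\sigma^2\ge(\log b)^2$. By (8) and (19), the first term is at most $b^Ce^{A}e^{-c(\log b)^2}$. The second is at most $b^dK2^d\kappa_de^{-(\log b)^2/8}$. Both tend to zero.

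If $w_A(t,X)>0$ for some $t\notin O$, then every output is at distance more than $1$ from $t^\star$. The failure probability is thus at least $\mathbb E\int_{U\setminus O}w_A\,dt$. Since $\eta$ is arbitrary, the lemma follows. ∎

### D.2 The Volume a Fixed Pool Can Resolve

**Noise-free scores.** Let $R=(1-\eta)\sqrt{2L}$. Consider the $L^2$ functions with Fourier transform supported in the ball of radius $R$. Their reproducing kernel has diagonal $\rho_R=\kappa_dR^d/(2\pi)^d$. Since $\hat k(\omega)=(2\pi)^{d/2}e^{-|\omega|^2/2}$, they satisfy $\|\phi\|_{\mathcal H}^2\le e^{R^2/2}\|\phi\|_{L^2}^2$.

The functions in this space that vanish on $S$ have codimension at most $B$. Let $\{\phi_j\}$ be an $L^2$-orthonormal basis of their orthogonal complement. The posterior variance is the supremum of $|\phi(t)|^2$ over $\phi|_S=0$ with $\|\phi\|_{\mathcal H}\le1$. Therefore

$$
\sigma^2(t)\ge e^{-R^2/2}\Big(\rho_R-\sum_j|\phi_j(t)|^2\Big).
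$$

Integration over $E$ gives $(\rho_R-\delta_1e^{R^2/2})\operatorname{vol}E\le B$. As $\delta_1e^{R^2/2}\to0$, we obtain $\operatorname{vol}E/V\le a(1-\eta)^{-d}+o(1)$. Lemma 7, followed by $\eta\to0$, gives $\limsup p_{\rm fix}(B)\le\min\{a,1\}$.

**Noisy scores.** Reveal in addition the field $X-X(t)k_t$, which is independent of $X(t)$. The scores then reduce to observations of $X(t)k(s-t)$ in independent noise. Hence

$$
\sigma^{-2}(t)\le1+\epsilon^{-1}\sum_{s\in S}k(s-t)^2,
$$

where repeated locations are counted with multiplicity. Integration over $E$ gives $\epsilon(\delta_1^{-1}-1)\operatorname{vol}E\le\pi^{d/2}B$. Since $\delta_1\asymp L^2/\log V$, Lemma 7 proves Theorem 3(b).

### D.3 A Design Attaining the Bound

**Lemma 8 (Periodic sampling).** *For every $\eta>0$ there is a periodic set $\mathcal X\subset\mathbb R^d$ of density at most $(1+\eta)\kappa_d/(2\pi)^d$ with the following property. For each $x\in\mathbb R^d$ there are coefficients $a_s(x)$ with $|a_s(x)|\le C(1+|s-x|)^{-d-1}$ and*

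$$
\sum_{s\in\mathcal X}a_s(x)e^{i\xi\cdot s}=e^{i\xi\cdot x}\qquad(|\xi|\le1).
$$

*For $d=1$, the set can be equally spaced.*

*Proof.* By periodicity it suffices to treat $x$ in one period cell.

For $d=1$, take a smooth $\chi$ that equals $1$ on $[-1,1]$ and is supported in $(-1-\eta,1+\eta)$. Expand $\chi(\xi)e^{i\xi x}$ in a Fourier series on that interval. This gives $\mathcal X=\frac{\pi}{1+\eta}\mathbb Z$.

For general $d$, fix a small $h>0$ and let $J=\{j\in\mathbb Z^d:|hj|\le1+h\sqrt d\}$. Distinct exponentials are linearly independent, so there are points $x_1,\dots,x_{|J|}$ for which the matrix $(e^{ihj\cdot x_l})_{j,l}$ is invertible. Define smooth functions $u_l$ by

$$
\sum_lu_l(\omega)e^{i(\omega+hj)\cdot x_l}=e^{i(\omega+hj)\cdot x}\qquad(j\in J).
$$

Take a smooth $\psi$ supported in $(-h,h)^d$ with $\sum_{j\in\mathbb Z^d}\psi(\cdot-hj)=1$. Put

$$
m_l(\xi)=\sum_{j\in\mathbb Z^d}(\psi u_l)(\xi-hj).
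$$

For $|\xi|\le1$ only indices in $J$ contribute, so $\sum_lm_l(\xi)e^{i\xi\cdot x_l}=e^{i\xi\cdot x}$. Each $m_l$ is periodic and smooth, with derivative bounds uniform over $x$ in the cell. Expanding the $m_l$ in Fourier series gives the required coefficients on

$$
\mathcal X=\bigcup_l\Big(x_l+\frac{2\pi}h\mathbb Z^d\Big).
$$

Its density is $|J|(h/2\pi)^d$, which tends to $\kappa_d/(2\pi)^d$ as $h\to0$. ∎

**The policy.** Fix $0<p<\min\{a,1\}$, and choose $\eta>0$ with $p(1+\eta)^{d+1}<a$. Let $D'=[0,pT]\times[0,T]^{d-1}$ and $R=(1+\eta)\sqrt{2L}$. Score the points of $\mathcal X/R$ within distance $\sqrt T$ of $D'$. For large $T$ there are at most $B$ of them. Output the maximizer $\hat t$ of $\mu$ on $\mathcal G\cap D'$.

**Reconstruction error.** For $t\in D'$, predict $X(t)$ by the real part of

$$
\sum_{s\in\mathcal X,\ |s-Rt|\le\sqrt T}a_s(Rt)\,X(s/R).
$$

The omitted coefficients have absolute sum $O(T^{-1/2})$, and all coefficients have absolute sum $O(1)$. The spectral measure of $X$ is standard Gaussian. Lemma 8 therefore gives, for large $T$,

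$$
\sigma^2(t)\le CR^de^{-R^2/2}+C/T\le b^{-2-\eta}.
$$

**Error at high points.** By (19), given $X(t)=y\in[b_0,2b]$, the probability that $|Z(t)|>b^{-1-\eta/4}$ is at most $2e^{-cb^{\eta/2}}$. The same bound holds given $\mu(t)$, by independence. Moreover, $\Pr(\mu(t)\ge b_0)\le\Pr(X(t)\ge b_0)$, and $M\le2b$ with probability tending to one. By (11), with probability tending to one,

$$
|Z(t)|\le b^{-1-\eta/4}\quad\text{for all }t\in\mathcal G\cap D'\text{ with }\max\{X(t),\mu(t)\}\ge b_0 . \tag{20}
$$

**Success.** Apply Lemma 6 to $U=[0,pT-3]\times[0,T]^{d-1}$. With probability at least $p-\eta-o(1)$, the gap condition holds and the grid point $t'$ nearest to $t^\star$ lies in $D'$. Outside events of vanishing probability, (9), (10) and (20) give

$$
\mu(\hat t)\ge\mu(t')\ge M-o(1/b)\ge b_0 .
$$

Applying (20) at $\hat t$ gives $X(\hat t)\ge M-o(1/b)$. The gap condition then forces $|\hat t-t^\star|\le1$.

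Letting $\eta\to0$ and $p\uparrow\min\{a,1\}$ proves Theorem 3(a). ∎
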